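# Identification of a Heterogeneous Demand Function with Unknown Berkson Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a survey records the average price in a market rather than the price paid, nonseparable demand is not identified from prices, incomes and quantities alone. The usual remedies require the distribution of the Berkson error or a second measurement of the price. We show that a household characteristic that shifts tastes can take their place, even when the price distribution differs across markets in an unknown way. We assume that demand is smooth and invertible in price and in type, with full range, and that prices paid are independent of households' types and characteristics within a market. The price and type distributions must be complete, and one of these two families must span the smooth, compactly supported densities. For one good, demand and every market's price distribution are then identified, unless some change in prices can be offset exactly by relabeling the types. For every demand function with such a symmetry, we construct a failure of identification. Identification extends to several goods when the price distributions span and price responses satisfy a rank condition. With normal errors of unknown variance and two shape restrictions, a binary characteristic and any interval of average prices suffice.

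**JEL:** C14, C21, D12

**Keywords:** consumer demand, nonseparable models, Berkson errors, nonparametric identification, price dispersion.

## 1 Introduction

Household surveys often record how much a household bought but not what it paid. The missing price is then replaced by the average in the household's market, which creates an error of the kind studied by Berkson (1950). Blundell, Horowitz and Parey (2019), henceforth BHP, consider the model

$$Q=G(P^\star,Y,U),\qquad P^\star=P+\epsilon, \tag{1}$$

where $Q$ is quantity, $Y$ is income, $U$ is the household's unobserved type, and only the average price $P$ is observed. They find that gasoline price dispersion varies widely across the United States. Allowing for it more than doubles several of their unconstrained estimates of deadweight loss.

Their correction requires the distribution of $\epsilon$. They take the error in log prices to be normal, compute its variance from station prices in 2015, and apply it to a survey from 2001. Some additional input is unavoidable if only $(Q,P,Y)$ is observed. The conditional quantiles of $Q$, read as a demand function with $\epsilon=0$, reproduce those data exactly.

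This paper shows that the additional input can come from the survey itself, and that it need not be a measurement of the price. Let $Z$ be a household characteristic, such as commuting distance, that shifts the distribution of $U$ and is unrelated to the price paid within a market. If everyone in a market paid the same price, quantities would rank households by type in every market. The relation between the ranks of different $Z$-groups would then be the same everywhere. Price dispersion disturbs this relation. We show that the disturbance can determine both the demand function and the entire distribution of prices in each market.

Our main result, Theorem 1, concerns one good with smooth, monotone demand of full range. The error may have a different and unknown distribution in every market. Under two completeness conditions and one spanning condition, the only obstacle to identification is a *symmetry* of demand: a change in prices that a relabeling of types offsets at all incomes. Without a symmetry, the model is identified. With one, there are distributions satisfying all the conditions for which it is not. The log-linear model has a symmetry, but it loses it as soon as the price elasticity varies with income.

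Theorem 2 treats several goods, with all prices mismeasured and as many dimensions of heterogeneity as goods, under a rank condition. Theorem 3 returns to the normal errors used by BHP. There, two shape restrictions replace completeness and spanning, and a binary $Z$ is enough. When prices are endogenous, the control variable of a triangular model can serve as $Z$.

Earlier nonparametric work on Berkson errors follows two routes. Delaigle, Hall and Qiu (2006), like BHP, take the error distribution as known or separately estimable. Schennach (2013) leaves it unknown, but uses an additively separable outcome equation and a second variable caused by the true regressor. She also discusses some forms of heteroskedasticity. For other kinds of error, Hu and Schennach (2008) and Evdokimov and Zeleneev (2024) use instruments related to the true regressor. Schennach and Hu (2013), Hu, Schennach and Shiu (2022) and Gassiat, Le Corff and Lehéricy (2022) dispense with side information in models with additive, independent outcome disturbances. Our assumptions do not nest theirs. To our knowledge, however, no earlier result identifies the nonseparable model (1) with unknown, market-specific error distributions and no second measurement.

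Several ingredients come from elsewhere. Covariates that shift ranks are used to test rank similarity by Dong and Shen (2018) and Frandsen and Lefgren (2018). Berry and Haile (2024) use within-market consumer characteristics to identify demand with observed prices. Compositions of structural maps are central in D'Haultfœuille and Février (2015) and Torgovitsky (2015). Our proofs associate a linear operator with any rival explanation of the data and study its invariant kernel, a method that goes back to Bruhat (1956) in representation theory.

Section 2 sets out the model, and Section 3 states the identification results. Section 4 discusses endogenous prices and welfare, and Section 5 concludes. Proofs are in the Appendix.

## 2 Berkson Errors and the Demand Model

### 2.1 The Model

There are $d$ goods besides a numeraire. Prices and quantities are measured in levels and lie in $\mathbb X=(0,\infty)^d$. Types lie in $\mathbb R^d$. Income lies in a set $\mathcal Y$ that is an open interval or a single point. The researcher observes $(Q,Y,M,Z)$, where $M$ describes the household's market, together with the average price $P(m)$ in each market $m$.

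Conditional on $(Y,M,Z)=(y,m,z)$, the price $P^\star$ and the type $U$ are independent, with distributions $\mu_m$ and $\rho_z$. The Berkson restriction is only that

$$\int p\,\mu_m(dp)=P(m). \tag{2}$$

Write $G_y(\nu,\rho)$ for the image of the product measure $\nu\otimes\rho$ under $(p,u)\mapsto G(p,y,u)$. Then

$$\text{Law}(Q\mid Y=y,M=m,Z=z)=G_y(\mu_m,\rho_z). \tag{3}$$

As usual in identification analysis, we take the left side as known for every $(y,m,z)$ in a product set.

The characteristic $Z$ does not enter $G$. This is what it means for $U$ to capture all heterogeneity in preferences, but it is a substantive restriction. Two households that buy the same quantity at the same price and income must have the same demand function.

A *structure* is a triple $\theta=(G,\{\mu_m\},\{\rho_z\})$ that satisfies (2). Two structures are *observationally equivalent* if they generate the same distributions (3). Let $k_\#\rho$ denote the image of a measure $\rho$ under a map $k$. Structures $\theta$ and $\tilde\theta$ *differ only in the labels of types* if, for some diffeomorphism $k$ of $\mathbb R^d$,

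$$\tilde G(p,y,k(u))=G(p,y,u),\qquad \tilde\rho_z=k_\#\rho_z,\qquad \tilde\mu_m=\mu_m$$

for all arguments. Such structures have the same distribution of demand functions. For $d=1$, the usual normalization that $U$ is uniform fixes the labels.

### 2.2 Assumptions

**Assumption 1.** $G$ is infinitely differentiable. The maps $p\mapsto G(p,y,u)$ and $u\mapsto G(p,y,u)$ are diffeomorphisms onto $\mathbb X$. If $d=1$, the first is decreasing and the second is increasing.

For one normal good, downward-sloping demand follows from the Slutsky inequality. We make no other use of that inequality.

**Assumption 2.**

(i) If $f$ is bounded and Borel, and $\int f\,d\rho_z=0$ for all $z$, then $f=0$ Lebesgue almost everywhere.

(ii) If $f$ is Borel, $\int|f|\,d\mu_m\le C(1+|P(m)|)$ for some $C$, and $\int f\,d\mu_m=0$ for all $m$, then $f=0$ Lebesgue almost everywhere.

These are completeness conditions in the sense of Newey and Powell (2003). A structure is *admissible* if it satisfies Assumptions 1 and 2. It is *identified* if every admissible, observationally equivalent structure differs from it only in the labels of types.

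Say that the price distributions *span* if, for every $\varphi\in C_c^\infty(\mathbb X)$, there is a finite signed measure $\lambda$ with

$$\varphi(p)\,dp=\int\mu_m(dp)\,\lambda(dm).$$

Spanning by the type distributions is defined in the same way.

**Assumption 3.** The price distributions span, or the type distributions span.

This is a range condition of the kind used by Miao, Geng and Tchetgen Tchetgen (2018). It is imposed on the true structure only, and $\lambda$ need not be known.

For example, let $d=1$. Suppose that in some set of markets $\log P^\star=x+\eta$, where $x$ ranges over $\mathbb R$ and $\eta$ is Laplace with scale $b<1$. A log-price density $\varphi$ is then generated by $\lambda=(\varphi-b^2\varphi'')\,dx$. Because $\lambda$ has compact support, Assumption 2(ii) holds too. All other markets may have arbitrary price distributions. The researcher need not know which markets are which, or that any error is Laplace.

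A normal location family is complete but does not span. Normal errors in log prices are covered when the type distributions span, and also by Proposition 1 and Theorem 3 below.

### 2.3 Symmetries of Demand

Write $s=(y,q)$. Let $\pi_s(u)$ be the price at which type $u$ with income $y$ buys $q$. Let $\gamma_s=\pi_s^{-1}$, so that $\gamma_s(p)$ is the type that buys $q$ at $(p,y)$. Both maps are diffeomorphisms and depend smoothly on $s$. They are increasing when $d=1$.

For $d=1$, a *symmetry* of $G$ is a pair of increasing diffeomorphisms $(h,k)$, with $h$ not the identity, such that

$$G(h(p),y,k(u))=G(p,y,u)\quad\text{for all }p,y,u. \tag{4}$$

Equivalently, $h\circ\pi_s=\pi_s\circ k$ for all $s$. Such an $h$ has no fixed point. Indeed, if $h$ fixes $\pi_s(u)$, then $k$ fixes $u$, so $h$ fixes $\pi_t(u)$ for every $t$, and these points cover $\mathbb X$.

The log-linear demand function $\log G=u-\beta\log p+\delta\log y$ has symmetries. By contrast, consider

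$$\log G=u-\beta(y)\log p+\delta(y),$$

with $\beta$ positive and nonconstant. Here (4) requires $k(u)-u=\beta(y)\log(h(p)/p)$ for all $y$, which forces $h$ to be the identity.

For a general criterion, let $e(p,s)$ be the price elasticity of the type that buys $q$ at $(p,y)$. Differentiating $h\circ\pi_s=\pi_s\circ k$ in $q$ shows that $e(h(p),s)/e(p,s)$ does not depend on $s$. Thus $G$ has no symmetry if there is a single price $p_0$ whose elasticity profile $e(p_0,\cdot)$ is not proportional to that at any other price.

## 3 Identification

### 3.1 One Good

**Theorem 1.** *Let $d=1$ and let $G$ satisfy Assumption 1.*

*(a) If $G$ has no symmetry, then every admissible structure with demand function $G$ that satisfies Assumption 3 is identified.*

*(b) If $G$ has a symmetry, let $\{\rho_z\}$ be any family satisfying Assumption 2(i). There are price distributions $\{\mu_m:m>0\}$, all nondegenerate, such that $(G,\{\mu_m\},\{\rho_z\})$ is admissible, satisfies Assumption 3, and is observationally equivalent to an admissible structure with no price dispersion. At every true price and income, the two structures imply different distributions of demand for some $z$.*

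Part (a) recovers each $\mu_m$ in full, although only its mean is observed. Part (b) shows that the exclusion of symmetries cannot be weakened, and that the failure concerns demand itself.

The argument for (a) runs as follows. Any rival structure induces a linear map from true price distributions to rival ones. This map must respect the changes in price that move every household from one quantity to another along its own demand curve. Its kernel is therefore invariant under a family of vector fields, and can vary only along curves to which all of them are tangent. A second such curve would produce a symmetry, and so would a derivative term along the first. The map is therefore a relabeling of prices, and (2) fixes the labels.

When the error in log prices has the same distribution in all markets, spanning can be dropped. Call a distribution *regular* if its characteristic function is $\exp(-a|t|^b)\psi(t)$, where $a\ge0$, $1\le b\le2$, $\psi$ is locally Lipschitz, and $|\psi'|$ and $1/|\psi|$ are bounded by polynomials. This class is modeled on that of Fan (1991). It contains the normal, Laplace and gamma distributions and their convolutions.

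**Proposition 1.** *Let $d=1$. Consider admissible structures in which $P$ ranges over $(0,\infty)$ and $\log P^\star-\log P$ has the same unknown regular distribution in every market. Within this class, every structure whose demand function has no symmetry is identified.*

### 3.2 Several Goods

Let $J_s(u)=|\det\partial_q\pi_s(u)|$. For each coordinate $s_j$ of $s$, define

$$v_{s,j}=(\partial_{s_j}\pi_s)\circ\gamma_s,\qquad c_{s,j}=(\partial_{s_j}\log J_s)\circ\gamma_s,\qquad D_{s,j}=v_{s,j}\cdot\nabla+c_{s,j}. \tag{5}$$

The vectors $v_{s,j}(p)$ for the $d$ quantity coordinates are the columns of the inverse of the matrix of price effects. Let $\mathcal D$ be the linear span of all the operators $D_{s,j}$.

**Assumption 4.** For every finite set of prices and every order, the coefficients $(v,c)$ of the operators in $\mathcal D$ attain all possible Taylor polynomials of that order at those prices, jointly.

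In other words, no exact linear relation may link price responses, and their derivatives, at finitely many prices across all incomes and quantities. Appendix A.5 constructs utility-maximizing demand systems that satisfy this condition.

**Theorem 2.** *Let $d\ge1$. An admissible structure is identified if its price distributions span and its demand function satisfies Assumption 4.*

Assumption 4 is not imposed on rival structures. The conclusion includes the joint distribution of the $d$ prices in each market. We do not claim that Assumption 4 is necessary.

### 3.3 Normal Errors and a Binary Characteristic

Now let $d=1$ and $Z\in\{0,1\}$. As in BHP, index markets by the mean log price $x$, and replace (2) by

$$\log P^\star\sim N(x,\sigma^2), \tag{6}$$

where $\sigma\ge0$ is unknown. The value $x$ ranges over an open interval, which may be arbitrarily short. Assumptions 2 and 3 are not imposed.

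**Assumption 5.**

(i) $\rho_0$ and $\rho_1$ have positive continuous densities $r_0$ and $r_1$, and $r_1/r_0$ is strictly monotone.

(ii) For some $s_0=(y_0,q_0)$, the function $w(u)=-\partial_q\log\pi_{s_0}(u)$ is monotone and nonconstant. Moreover, $\partial_q\log\pi_{(y_0,q)}(u)$ is bounded uniformly over $u$ and over $q$ near $q_0$.

Since $q_0w(u)$ is the reciprocal of the absolute price elasticity, part (ii) orders types by price sensitivity at one quantity and income.

**Theorem 3.** *Let $\theta$ and $\tilde\theta$ be observationally equivalent and satisfy Assumption 1 and (6), with parameters $\sigma$ and $\tilde\sigma$.*

*(a) If $\theta$ satisfies Assumption 5, then $\tilde\sigma\ge\sigma$.*

*(b) If both satisfy Assumption 5, then $\tilde\sigma=\sigma$. If this value is positive, the structures differ only in the labels of types.*

In particular, under Assumption 5 the data can distinguish $\sigma>0$ from the absence of Berkson errors. The theorem applies region by region when $\sigma$ varies across regions, as it does in BHP.

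## 4 Endogenous Prices and Welfare

Let $d=1$ and $M=P$, and suppose that $P=\omega(W,V)$. Here $W$ is an observed cost shifter, $V$ is a continuously distributed scalar, and $\omega$ is strictly increasing in $V$. Assume that $(U,V)$ is independent of $(W,Y)$, and that $P^\star$ has distribution $\mu_P$ given $(W,Y,U,V)$.

Following Imbens and Newey (2009), set $Z=F_{P|W}(P\mid W)$. This variable is identified and is almost surely a one-to-one function of $V$. Given $V$, the type $U$ is independent of $(W,Y)$ and hence of $(P,Y)$. Equation (3) therefore holds with this choice of $Z$.

If $(Y,P,Z)$ has product support, Theorem 1 and Proposition 1 apply under their other conditions. Theorem 3 needs only two values of $Z$ whose price supports share an interval. Assumptions 2(i) and 5(i) both hold, for example, when $(U,V)$ is bivariate normal with correlation strictly between zero and one in absolute value. Both fail when $U$ is independent of $V$. Endogeneity of the price thus supplies the variation that identifies its measurement error.

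Welfare calculations follow as in Hausman and Newey (1995). For a utility-maximizing household of type $u$, the expenditure function solves

$$E'(p)=G(p,E(p),u),\qquad E(p_0)=y.$$

The deadweight loss from raising the price to $p_1$ is $E(p_1)-y-(p_1-p_0)G(p_1,E(p_1),u)$. Whenever the structure is identified and these paths stay in $\mathcal Y$, the distribution of deadweight loss is identified. Because $\mu_m$ is identified too, the calculation can start from the prices that households actually pay.

## 5 Conclusions

Under the conditions above, a heterogeneous demand function can be recovered from market-average prices without outside information on price dispersion. Variation in tastes across observable groups identifies both demand and the missing price distributions. For one good, symmetries describe exactly which demand functions can defeat this argument.

The results rely on invertibility in the type, full range, and independence of prices and types within markets. The last condition excludes price search that depends on tastes. We have not determined whether completeness alone, without spanning, suffices in Theorem 1. Nor do we provide an estimator or rates of convergence.

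## A Appendix

A tilde marks objects that belong to $\tilde\theta$. We identify $\varphi\in C_c^\infty$ with the measure $\varphi(p)\,dp$, and call Schwartz distributions *generalized functions*. We use two standard facts about them (Hörmander, 1990, Theorems 2.3.4 and 5.2.1):

- A generalized function supported at a point is a finite linear combination of derivatives of evaluation at that point.
- A continuous linear map from $C_c^\infty$ into generalized functions has a kernel that is a generalized function on the product space.

### A.1 Two Lemmas

Let $\theta$ and $\tilde\theta$ be admissible and observationally equivalent. A finite signed measure $\tilde\nu$ on $\mathbb X$ is a *partner* of a finite signed measure $\nu$ if

$$G_y(\nu,\rho_z)=\tilde G_y(\tilde\nu,\tilde\rho_z)\quad\text{for all }y,z.$$

Thus $\tilde\mu_m$ is a partner of $\mu_m$. If the price distributions of $\theta$ span, then every $\varphi\in C_c^\infty(\mathbb X)$ has a partner, namely $\int\tilde\mu_m\,\lambda(dm)$.

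**Lemma 1.** *A measure has at most one partner, and the two have the same total mass. If every $\varphi\in C_c^\infty(\mathbb X)$ has a partner $T\varphi$, then $T$ is linear and is continuous into the finite signed measures with the total variation norm.*

*Proof.* Equality of masses is immediate. Let $\tilde\nu$ be a partner of zero. Fix $y$ and a bounded continuous function $a$. The function

$$u\mapsto\int a(\tilde G(p,y,u))\,\tilde\nu(dp)$$

is bounded and continuous, and integrates to zero against every $\tilde\rho_z$. By Assumption 2(i), it vanishes. Since $a$ is arbitrary and $\tilde G(\cdot,y,u)$ is a homeomorphism, $\tilde\nu=0$. This proves uniqueness, and linearity follows.

The partner relation is closed under convergence in total variation. Hence $T$ has a closed graph on each Fréchet space of smooth functions supported in a fixed compact set. The closed graph theorem gives continuity. ∎

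**Lemma 2.** *(a) Suppose that diffeomorphisms $h$ and $k$ satisfy*

$$\tilde G(h(p),y,k(u))=G(p,y,u)\quad\text{for all }p,y,u, \tag{7}$$

*and that $T\varphi=h_\#\varphi$ for all $\varphi$. Then $\tilde\rho_z=k_\#\rho_z$ and $\tilde\mu_m=h_\#\mu_m$ for all $z$ and $m$.*

*(b) If $h$ is a diffeomorphism of $\mathbb X$ and $\tilde\mu_m=h_\#\mu_m$ for all $m$, then $h$ is the identity.*

*Proof.* (a) By (7), $G_y(\varphi,\rho_z)=G_y(\varphi,k^{-1}_\#\tilde\rho_z)$. Let $\varphi$ converge weakly to a point mass at $p$. Since $G(p,y,\cdot)$ is a homeomorphism, $\tilde\rho_z=k_\#\rho_z$. It follows that $h_\#\mu_m$ is a partner of $\mu_m$. By Lemma 1, it equals $\tilde\mu_m$.

(b) Let $f$ be a coordinate of $h(p)-p$. Prices are positive and both structures satisfy (2). Hence $\int|f|\,d\mu_m\le2|P(m)|$ and $\int f\,d\mu_m=0$. Assumption 2(ii) and continuity give $f=0$. ∎

### A.2 Proof of Theorem 1

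**Part (a).** In Steps 1–4, suppose that every $\varphi\in C_c^\infty(\mathbb X)$ has a partner. This holds when the price distributions span.

*Step 1: $T$ respects movements along demand curves.* Define the right-continuous functions

$$N_\varphi(x)=\int_0^x\varphi(p)\,dp,\qquad \tilde N_\varphi(x)=(T\varphi)((0,x]).$$

Since $G(p,y,u)\ge q$ if and only if $p\le\pi_s(u)$, the partner relation gives

$$\int N_\varphi\circ\pi_s\,d\rho_z=\int\tilde N_\varphi\circ\tilde\pi_s\,d\tilde\rho_z\quad\text{for all }s,z. \tag{8}$$

For two values $s$ and $t$, put $g=\pi_t\circ\gamma_s$ and $\tilde g=\tilde\pi_t\circ\tilde\gamma_s$. Then $g_\#\varphi\in C_c^\infty$ and $N_{g_\#\varphi}\circ\pi_t=N_\varphi\circ\pi_s$. Apply (8) to $(\varphi,s)$ and to $(g_\#\varphi,t)$. The left sides agree. By Assumption 2(i) for $\tilde\theta$, the integrands on the right agree almost everywhere, and hence everywhere by right-continuity. That is,

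$$\tilde N_{g_\#\varphi}\circ\tilde g=\tilde N_\varphi. \tag{9}$$

*Step 2: the kernel.* By Lemma 1 and the kernel theorem, there is a generalized function $K(p,x)$ on $\mathbb X^2$ with

$$\langle K,\varphi\otimes\psi\rangle=\int\tilde N_\varphi(x)\psi(x)\,dx.$$

Equation (9) says that $K\circ(g\times\tilde g)=K$. Differentiating in $t_j$ at $t=s$ gives

$$v_{s,j}(p)\,\partial_pK+\tilde v_{s,j}(x)\,\partial_xK=0\quad\text{for all }s,j, \tag{10}$$

with $v_{s,j}$ as in (5).

Let $\Sigma$ be the support of $\nabla K$. It is invariant under every $g\times\tilde g$. It is nonempty, because $\tilde N_\varphi$ has limits $0$ and $\int\varphi$ at the two ends of $\mathbb X$, so that $K$ is not constant.

If two of the vectors $(v_{s,j}(p),\tilde v_{s,j}(x))$ are linearly independent at a point, they remain so nearby, and (10) gives $\nabla K=0$ there. Hence all these vectors are parallel at each point of $\Sigma$.

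*Step 3: $\Sigma$ is the graph of one diffeomorphism.* Take $(p_0,x_0)\in\Sigma$ and $s_0=(y_0,q_0)$. By invariance, $\Sigma$ contains the curve

$$q\mapsto\big(\pi_{(y_0,q)}(\gamma_{s_0}(p_0)),\ \tilde\pi_{(y_0,q)}(\tilde\gamma_{s_0}(x_0))\big).$$

Each coordinate is a decreasing diffeomorphism of $\mathbb X$. The curve is therefore the graph of an increasing diffeomorphism $h$. Its tangent is nonzero and is one of the vectors in (10). By Step 2, all those vectors are tangent to the graph:

$$\tilde v_{s,j}(h(p))=h'(p)\,v_{s,j}(p)\quad\text{for all }s,j,p.$$

Differentiating $\tilde\gamma_s\circ\tilde\pi_s=\mathrm{id}$ gives $\partial_{s_j}\tilde\gamma_s=-\tilde\gamma_s'\,\tilde v_{s,j}$. Consequently, at $p=\pi_s(u)$,

$$\partial_{s_j}(\tilde\gamma_s\circ h\circ\pi_s)(u)=\tilde\gamma_s'(h(p))\,\big[h'(p)v_{s,j}(p)-\tilde v_{s,j}(h(p))\big]=0.$$

The set of values of $s$ is connected, so $k=\tilde\gamma_s\circ h\circ\pi_s$ does not depend on $s$. Thus $(h,k)$ satisfies (7).

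We have shown that every point of $\Sigma$ lies on the graph of such an $h$, and that this graph is contained in $\Sigma$. If there were two distinct pairs $(h_1,k_1)$ and $(h_2,k_2)$, then $(h_2^{-1}\circ h_1,\ k_2^{-1}\circ k_1)$ would be a symmetry of $G$. Hence $\Sigma$ is the graph of a single $h$.

*Step 4: $T=h_\#$.* For this step, relabel the prices and types of $\tilde\theta$ by $h^{-1}$ and $k^{-1}$. Then $\tilde G=G$, $\tilde g=g$, and $\Sigma$ is the diagonal. We must show that $T$ is the identity.

The kernel $K$ is constant on each side of the diagonal. The limits of $\tilde N_\varphi$ at $0$ and $\infty$ show that $K=0$ on $\{x<p\}$ and $K=1$ on $\{x>p\}$. For each $x$, define a generalized function $L_x$ by

$$L_x(\varphi)=\tilde N_\varphi(x)-N_\varphi(x).$$

If $\varphi$ vanishes near $x$, then $\tilde N_\varphi=N_\varphi$ almost everywhere near $x$, and so at $x$ by right-continuity. Thus $L_x$ is supported in $\{x\}$, and it is a finite sum $L_x(\varphi)=\sum_ia_i(x)\varphi^{(i)}(x)$. By (9),

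$$L_{g(x)}(g_\#\varphi)=L_x(\varphi).$$

Write $g_q=\pi_{(y_0,q)}\circ\gamma_{s_0}$. For fixed $x_0$, the map $q\mapsto g_q(x_0)$ is a diffeomorphism of $\mathbb X$. Therefore either every $L_x$ is zero, or every $L_x$ is nonzero and has the same order $n\ge0$.

Suppose the latter. Comparing the coefficients of $\varphi^{(n)}(x)$ gives $a_n(g(x))=g'(x)^{n+1}a_n(x)$. The positive function $\xi=|a_n|^{1/(n+1)}$ therefore satisfies

$$\xi(g(x))=g'(x)\,\xi(x).$$

Taking $g=g_q$ and $x=x_0$ shows that $\xi$ is smooth.

Put $\alpha(x)=\int_1^xdp/\xi(p)$. Then $\alpha\circ g-\alpha$ is constant for each $g$. Some of these constants are nonzero, and each $g$ is onto, so $\alpha(\mathbb X)=\mathbb R$. The diffeomorphism $h_\ast=\alpha^{-1}(\alpha+1)$ commutes with every $g=\pi_t\circ\gamma_s$. It follows that $k_\ast=\gamma_s\circ h_\ast\circ\pi_s$ does not depend on $s$. Then $(h_\ast,k_\ast)$ is a symmetry of $G$, a contradiction.

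Hence every $L_x$ vanishes. In the original labels, $T=h_\#$, and Lemma 2 completes the proof when the price distributions span.

*Step 5: spanning by the type distributions.* Exchange the roles of prices and types, and of $m$ and $z$, by considering

$$G^\flat(p,y,u)=1/G(e^u,y,\log p),$$

and likewise for $\tilde G$. These functions satisfy Assumption 1, and $G^\flat$ has no symmetry.

Lemma 1, Steps 1–4 and Lemma 2(a) do not use (2) or Assumption 2(ii). The only completeness they require is that of the rival's type distributions for bounded functions. After the exchange, this is supplied by Assumption 2(ii) for $\tilde\theta$. Translating back, we obtain (7), $\tilde\mu_m=h_\#\mu_m$ and $\tilde\rho_z=k_\#\rho_z$. Lemma 2(b) shows that $h$ is the identity. ∎

**Part (b).** Let $(h,k)$ be a symmetry. Since $h$ has no fixed point, we may assume that $h(p)<p$ for all $p$, inverting the pair if necessary. For $m>0$, put

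$$\mu_m=\tfrac23\delta_m+\tfrac13\delta_{h(m)},\qquad P(m)=\tfrac23m+\tfrac13h(m).$$

The map $m\mapsto P(m)$ is an increasing diffeomorphism of $\mathbb X$. Define the rival structure by

$$\tilde G(P(m),y,u)=G(m,y,u),\qquad\tilde\mu_m=\delta_{P(m)},\qquad\tilde\rho_z=\tfrac23\rho_z+\tfrac13k^{-1}_\#\rho_z.$$

Both structures satisfy (2) and Assumption 1. They are observationally equivalent because $G(h(m),y,u)=G(m,y,k^{-1}(u))$.

Write $h^n$ for the $n$-th iterate of $h$. The telescoping identity

$$\delta_m=\tfrac32\sum_{n\ge0}(-\tfrac12)^n\mu_{h^n(m)}$$

shows that $\{\mu_m\}$ spans. It also gives Assumption 2(ii). Indeed, $P(h^n(m))\le m$, so the series can be integrated term by term against any $f$ in that assumption. The family $\{\tilde\mu_m\}$ satisfies Assumption 2(ii) trivially.

If a bounded $f$ integrates to zero against every $\tilde\rho_z$, then $f=-\frac12f\circ k^{-1}$ almost everywhere. Taking essential suprema gives $f=0$ almost everywhere. Thus both structures are admissible.

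Finally, suppose that they imply the same distribution of demand at price $P(m)$ and income $y$ for every $z$. Then $G_y(\delta_{P(m)}-\mu_m,\rho_z)=0$ for all $z$. The uniqueness argument in Lemma 1, applied to $G$, gives $\mu_m=\delta_{P(m)}$, which is false. ∎

### A.3 Proof of Proposition 1

Work with log prices. Let the errors $\eta$ and $\tilde\eta$ have characteristic functions $\chi$ and $\tilde\chi$. One of the two functions $\exp\{\pm(a|t|^b-\tilde a|t|^{\tilde b})\}$ is bounded. Hence one of $\tilde\chi/\chi$ and $\chi/\tilde\chi$ is locally Lipschitz and, together with its derivative, polynomially bounded.

Suppose first that this ratio is $\tilde\chi/\chi$. For $\varphi\in C_c^\infty(\mathbb R)$, the function $\hat\varphi\tilde\chi/\chi$ and its derivative are square integrable. It is therefore the Fourier transform of a real integrable function $\tilde\varphi$, and

$$\tilde\varphi*\text{Law}(\eta)=\varphi*\text{Law}(\tilde\eta).$$

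Fix $(y,q,z)$ and let $H(x)=\rho_z\{u:G(e^x,y,u)\le q\}$. Observational equivalence gives $\mathbb EH(x+\eta)=\mathbb E\tilde H(x+\tilde\eta)$ for all $x$. The bounded continuous function

$$\Delta(x)=\int H(x+t)\varphi(t)\,dt-\int\tilde H(x+t)\tilde\varphi(t)\,dt$$

therefore satisfies $\mathbb E\Delta(x+\eta)=0$ for all $x$.

Wiener's theorem states that the translates of an integrable function with nowhere vanishing Fourier transform have dense span in $L^1$ (Rudin, 1991, Chapter 9). Applying it to the density of $\eta$ plus an independent standard normal variable gives $\Delta=0$. The equations $\Delta(0)=0$, for all $(y,q,z)$, say that $\tilde\varphi$ is a partner of $\varphi$. Steps 1–4 and Lemma 2 now apply.

In the other case, exchange $\theta$ and $\tilde\theta$. The construction of a pair satisfying (7) in Steps 1–3 does not use the absence of symmetries. That pair would carry any symmetry of $\tilde G$ to a symmetry of $G$. Hence $\tilde G$ has no symmetry either, and the rest of the argument applies. ∎

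### A.4 Proof of Theorem 2

Let $T$ be as in Lemma 1. Define

$$(W_s\varphi)(u)=\varphi(\pi_s(u))\,J_s(u).$$

This is the density of demand at $q$ for type $u$ with income $y$, when prices have density $\varphi$. The operator $W_s$ is a bijection from $C_c^\infty(\mathbb X)$ to $C_c^\infty(\mathbb R^d)$. It extends to generalized functions, and $\partial_{s_j}W_s=W_sD_{s,j}$.

*Step 1: $\tilde W_sTW_s^{-1}$ does not depend on $s$.* Fix $y$. For $\Phi\in C_c^\infty(\mathbb X^2)$, write $\Phi_q=\Phi(q,\cdot)$ and put

$$f_\Phi=\int W_{(y,q)}\Phi_q\,dq,\qquad\tilde f_\Phi=\int\tilde W_{(y,q)}T\Phi_q\,dq.$$

If $\Phi=a\otimes\varphi$, a change of variables gives

$$f_\Phi(u)=\int a(G(p,y,u))\varphi(p)\,dp,\qquad\tilde f_\Phi(u)=\int a(\tilde G(p,y,u))\,(T\varphi)(dp).$$

These functions are bounded and continuous, and the partner relation gives

$$\int f_\Phi\,d\rho_z=\int\tilde f_\Phi\,d\tilde\rho_z\quad\text{for all }z. \tag{11}$$

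A general $\Phi$ can be expanded in a Fourier series on a box and multiplied by cutoff functions. This gives $\Phi=\sum_ia_i\otimes\varphi_i$, with supports in fixed compact sets and $\sum_i\|a_i\|_\infty\|\varphi_i\|_{C^n}<\infty$ for every $n$. By continuity of $T$, the resulting series for $f_\Phi$ and $\tilde f_\Phi$ converge uniformly. Thus both functions are bounded and continuous, and (11) holds for all $\Phi$.

Given $f\in C_c^\infty(\mathbb R^d)$, take $\Phi_q=a(q)W_{(y,q)}^{-1}f$, where $a\in C_c^\infty(\mathbb X)$ and $\int a=1$. Then $f_\Phi=f$. By (11) and Assumption 2(i), the continuous function $\tilde f_\Phi$ does not depend on $a$ or $y$. Call it $Rf$. Letting $a$ concentrate at a point gives

$$\tilde W_sT=RW_s\quad\text{for all }s. \tag{12}$$

In particular, $R$ is a continuous linear map into generalized functions, and every $T\varphi$ has a continuous density, which we also denote by $T\varphi$.

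*Step 2: a dimension bound.* Differentiating (12) in $s_j$ gives

$$\tilde D_{s,j}T\varphi=TD_{s,j}\varphi. \tag{13}$$

The right side is continuous, and the vectors $\tilde v_{s,j}$ for the quantity coordinates form a basis at each point. Hence $T\varphi$ is continuously differentiable.

Fix $x\in\mathbb X$ and let $K_x(\varphi)=(T\varphi)(x)$. This is a generalized function, because it is a pointwise limit of the generalized functions obtained by mollifying $T\varphi$ at $x$. For $D=v\cdot\nabla+c$ in $\mathcal D$, equation (13) expresses $K_x(D\varphi)$ as a linear combination of $T\varphi(x)$ and its $d$ partial derivatives. Therefore the linear map

$$D\mapsto D^*K_x=-v\cdot\nabla K_x+(c-\operatorname{div}v)K_x \tag{14}$$

has rank at most $d+1$ on $\mathcal D$.

*Step 3: $K_x$ is a multiple of a point mass.* Let $\mathcal D_0$ be the null space of (14). Suppose that the values of $(v,c-\operatorname{div}v)$ at a point $p$, for $D\in\mathcal D_0$, span $\mathbb R^{d+1}$. Then $d+1$ of the equations $D^*K_x=0$ form an invertible system for $(\nabla K_x,K_x)$ near $p$, so $K_x=0$ there.

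Each point in the support of $K_x$ therefore yields a nonzero linear form in these values that vanishes on $\mathcal D_0$. By Assumption 4, forms at distinct points are linearly independent on $\mathcal D$. Since $\mathcal D_0$ has codimension at most $d+1$, the support is finite.

Let its points be $p_i$, and let $K_x$ have order $n_i$ at $p_i$. By Assumption 4, the rank of (14) is the sum of the ranks at the separate points. Near $p_i$, the image contains $\partial_1K_x,\dots,\partial_dK_x$, whose leading terms have order $n_i+1$ and are linearly independent. It also contains a generalized function of each order $0,\dots,n_i$, obtained by multiplying $K_x$ by a suitable monomial in $p-p_i$. Hence

$$\sum_i(d+n_i+1)\le d+1.$$

So either $K_x=0$, or $K_x=b(x)\delta_{\ell(x)}$ for some point $\ell(x)$ and some $b(x)\ne0$.

*Step 4: conclusion.* Fix $u$. By (12), the functional $f\mapsto Rf(u)$ is zero if $K_{\tilde\pi_s(u)}=0$. Otherwise it is a nonzero multiple of evaluation at $\gamma_s(\ell(\tilde\pi_s(u)))$.

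This functional does not depend on $s$, and $\tilde\pi_s(u)$ covers $\mathbb X$ as $s$ varies. Since $T$ preserves mass, some $K_x$ is nonzero, and hence all are. Moreover, there is a map $\kappa$ such that

$$\ell(\tilde\pi_s(u))=\pi_s(\kappa(u))\quad\text{for all }s,u.$$

Varying $q$ with $(y,u)$ fixed shows that $\ell$ is a diffeomorphism. Then $\kappa=\gamma_s\circ\ell\circ\tilde\pi_s$ is one too, and $h=\ell^{-1}$, $k=\kappa^{-1}$ satisfy (7).

Finally, $T\varphi=b\cdot(\varphi\circ\ell)$ has the same mass as $\varphi$ for every $\varphi$. This forces $b=|\det\nabla\ell|$, so $T=h_\#$. Lemma 2 completes the proof. ∎

### A.5 Demand Systems That Satisfy Assumption 4

Start from quasilinear utility with subutility $\sum_ie^{u_i}\log q_i$. Inverse demand is the gradient of the subutility in $q$, with coordinates $e^{u_i}/q_i$. The operator for the first quantity coordinate is $-(p_1\partial_1+2)/q_1$.

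Choose points $q^n\to\infty$ with disjoint bounded neighborhoods that form a locally finite family. Choose also a sequence of smooth, compactly supported pairs $(\xi_n,\zeta_n)$ that is dense in $C^\infty(\mathbb X;\mathbb R^{d+1})$. Near $q^n$, add to the subutility a cutoff function times quadratic and cubic terms in $q-q^n$, with coefficients that are compactly supported in $u$. This leaves $\pi$ unchanged at $q^n$.

Let $B$ be the Hessian of the subutility in $q$. Choose the quadratic terms to add $\varepsilon_n\xi_n(\pi_{q^n}(u))$ to the first column of $B$ at $q^n$. The coefficient $c$ is $\operatorname{tr}(B^{-1}\partial_{q_1}B)$, and $(B^{-1})_{11}\ne0$ for small $\varepsilon_n$. We can therefore choose the coefficient of $(q_1-q_1^n)^3$ so that the operator at $q^n$ becomes

$$-(p_1\partial_1+2)/q_1^n+\varepsilon_n(\xi_n\cdot\nabla+\zeta_n).$$

For each $n$, the perturbation and its derivatives are $O(\varepsilon_n)$. Take $\varepsilon_n>0$ small enough that the subutility remains strictly concave, and that $\log\pi$ differs from $u-\log q$ by a function with Lipschitz constant below $1/2$ in $(u,\log q)$. The contraction mapping and implicit function theorems then give Assumption 1.

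At quantities outside the neighborhoods the operator is unchanged, so $p_1\partial_1+2\in\mathcal D$. Hence $\xi_n\cdot\nabla+\zeta_n\in\mathcal D$ for all $n$. The image of $\mathcal D$ in any of the finite-dimensional spaces of Taylor polynomials is a dense subspace, and so is the whole space. This is Assumption 4.

### A.6 Proof of Theorem 3

Let $C_z$ be the distribution function of $\rho_z$, and put

$$H_z(x,s)=C_z(\gamma_s(e^x))=\rho_z\{u:\log\pi_s(u)\le x\}.$$

The observed distribution function of $Q$ is the convolution in $x$ of $H_z$ with $N(0,\sigma^2)$. When $\sigma>0$, it is real analytic in $x$, so its values on an interval determine it on $\mathbb R$. Normal convolution is injective on bounded right-continuous functions.

(a) Suppose that $\tilde\sigma<\sigma$, and put $\tau=(\sigma^2-\tilde\sigma^2)^{1/2}$. By the preceding remarks, for $x$ in the observed interval,

$$\tilde H_z(x,s)=\int F_N\!\left(\frac{x-\log\pi_s(u)}{\tau}\right)r_z(u)\,du, \tag{15}$$

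where $F_N$ is the standard normal distribution function. Fix such an $x$, and let $n(u)>0$ be the $N(0,\tau^2)$ density evaluated at $x-\log\pi_{s_0}(u)$. Assumption 5(ii) permits differentiation under the integral. At $(x,s_0)$,

$$\partial_x\tilde H_z=\int n\,r_z\,du,\qquad\partial_q\tilde H_z=\int n\,w\,r_z\,du.$$

Writing $\Lambda=r_1/r_0$, we obtain

$$\begin{aligned}&\partial_x\tilde H_0\,\partial_q\tilde H_1-\partial_x\tilde H_1\,\partial_q\tilde H_0\\&\quad=\frac12\iint n(u)n(t)\,r_0(u)r_0(t)\,[w(u)-w(t)]\,[\Lambda(u)-\Lambda(t)]\,du\,dt.\end{aligned} \tag{16}$$

By Assumption 5, the integrand has constant sign and is nonzero on a set of positive measure. Thus (16) is nonzero.

On the other hand, $\tilde H_z(x,s)=\tilde C_z(\tilde\gamma_s(e^x))$. Equation (15) shows that $\tilde C_z$ is differentiable at $\tilde\gamma_{s_0}(e^x)$. By the chain rule, the gradients of $\tilde H_0$ and $\tilde H_1$ in $(x,q)$ are both multiples of the gradient of $\tilde\gamma_s(e^x)$. The left side of (16) is therefore zero, a contradiction.

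(b) Applying (a) in both directions gives $\tilde\sigma=\sigma$. If this value is positive, then $\tilde H_z=H_z$ for all $x$ and $s$. The functions $C_0$ and $\tilde C_0$ are continuous and strictly increasing, so $\tilde\gamma_s=k\circ\gamma_s$ with $k=\tilde C_0^{-1}\circ C_0$. The map $k=\tilde\gamma_s\circ\pi_s$ is a diffeomorphism, and $\tilde C_z\circ k=C_z$ for both values of $z$. The two structures therefore differ only in the labels of types. ∎
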